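# Spectra and Niches: Near-Optimal Encoder Memory for Recommender Decoders with Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bounds for the Conv4Rec autoencoder treat user embeddings as free parameters and leave the statistical role of the encoder open. We characterize what an encoder with limited state can learn from $d$ i.i.d. interactions of a user, separately for each decoder and each bounded loss. We assume that the decoder is known, that embeddings and interactions range over finite sets, and that likelihood ratios between users are bounded. The risk is then governed by two quantities: the leading singular values of the user–interaction matrix, and the signal in its small rectangles, which we call *niches*. Our lower bound allows any number of passes over the history, and a one-pass encoder matches it. When the ratio bound and the logarithms of the two cardinalities are $d^{o(1)}$, the bounds agree up to factors $d^{o(1)}$ in memory and history length, and an arbitrarily small additive constant in risk. In this regime, extra passes are therefore worth no more than the same multiple of memory. We also obtain the worst-case total variation rate, up to $d^{o(1)}$, for Lipschitz decoders of fixed dimension with polynomially many items. Finally, we give a decoder for which a recurrent encoder needs $O(\log^2 d)$ bits, whilst the sum pooling used by Conv4Rec needs $\Omega(\sqrt{d/\log d})$.

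## I. Introduction

Many Recommender Systems compress a user's history with an *encoder* and predict further interactions with a *decoder* [2]–[4]. In Conv4Rec, due to Ledent, Kasalický, Alves and Lauw [1], the decoder ends with $1\times1$ convolutions. For each item it outputs the probability of an interaction (implicit feedback) and a distribution over ratings (explicit feedback). Its sample complexity is shown in [1] to scale like the total embedding dimension plus the number of decoder parameters. Under a realizability assumption, the sampling distribution is also recovered in total variation.

These results cover the space of embeddings directly, and the statistical effect of the encoder is left as an open problem. That effect can be large. The history reaches the rest of the network only through one sum of vectors. A user may be described by a few numbers, and yet it may be impossible to compute those numbers through a short summary. Recurrent networks and iterative refinement of the embedding face the same constraint. We therefore ask:

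*Given a decoder and a prediction task, what risk can be reached with $S$ bits of working state and $d$ interactions, and which encoder reaches it?*

A bound for the worst decoder does not answer this question, since a particular decoder may have structure that a clever encoder can exploit. We show that, for bounded likelihood ratios, two mechanisms account for all such structure. An encoder can accumulate $S$ linear statistics of the history. It can also store $S$ interactions from a selected part of the catalogue, examine them, and reuse the memory for another part.

Our contributions are as follows.

1. For every known finite model with bounded likelihood ratios and every bounded loss, we bound the minimax risk from both sides by one explicit quantity (Theorem 1). The bounds match up to $d^{o(1)}$ factors in the resources, and a small additive constant, when the ratio bound and the log-cardinalities are $d^{o(1)}$.
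2. In that regime, $P$ passes with $S$ bits can be replaced by one pass with $d^{o(1)}PS$ bits over $d^{1+o(1)}$ interactions (Corollary 2). Running each pass on fresh data would require $Pd$ interactions.
3. For Lipschitz decoders with fixed embedding dimension $r$ and polynomially many items, the worst-case total variation error is $\max\{d^{-1/2},\min\{S^{-1/2},(Sd)^{-1/(r+2)}\}\}$, up to $d^{o(1)}$ (Corollary 3).
4. Although histories are i.i.d., an encoder that uses their order can be exponentially smaller than any sum-pooling encoder (Proposition 4).

All results are information-theoretic: we do not bound running time.

## II. Related Works

**Encoders and amortization.** The loss caused by computing embeddings with an encoder is known as the amortization gap [6]. Fixed-length pooling has also been identified empirically as a limitation of recommenders [5]. Lower bounds on the pooling dimension needed to represent arbitrary set functions appear in [7], [8]. Statistical analyses of pooling include [9], for Gaussian process inference, and [10], for asymptotic efficiency. These works concern particular architectures, whereas we optimize over all encoders with a given amount of state.

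**Learning with bounded memory.** Following [11], [12], Raz [13] and Garg, Raz and Tal [14] derived memory lower bounds from spectral and extractor conditions. Noisy labels are treated in [15] and several passes in [16]. Recent work gives sharper bounds for noisy parity [17], for parity with many passes [18], and for one-pass learning with noisy labels [19]. These results resolve powers of the logarithm of the number of hypotheses. We ignore such factors, so our theorem does not imply them.

The closest lower bound is that of Dagan and Shamir [20]. They consider $Q$ distributions whose densities are pairwise uncorrelated and within $1\pm\epsilon$ of a reference. They prove that samples $\times$ passes $\times$ memory is $\widetilde\Omega(Q/\epsilon^2)$, provided $\epsilon$ is at most about $Q^{-3}$. Our lower bound needs neither orthogonality nor a small signal, at the price of a subpolynomial factor that also depends on the alphabet.

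**Characterizations.** Feldman [22] characterized statistical query complexity through hard priors and multiplicative weights. Gonen, Lovett and Moshkovitz [21] related bounded-memory learning to statistical query dimension, with bounds that match in a restricted regime. Theorem 1 has a similar form. To the best of our knowledge, it is the first result that determines the polynomial tradeoff between memory and samples for every model in such a general class.

**Techniques.** Capping likelihood ratios is inspired by the truncation argument of [13], [14]. Running passes in parallel from guessed states is a standard device (cf. [16]). We use Maurey's sampling method as in proofs of restricted isometry [23], [24]. Storing a multiplicative weights process through a short transcript comes from [12], [22].

## III. Methodology

**Basic notation.** There are $n$ items and $k$ possible ratings $u_1<\dots<u_k$. A user has an embedding $x\in\mathbb R^r$. A decoder with one fully connected layer followed by $1\times1$ convolutions computes

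$$G_{j,\kappa}(x)=\operatorname{softmax}\big(h(W_jx+w_j)\big)_\kappa,\qquad 0\le\kappa\le k.$$

Here $W_j\in\mathbb R^{K\times r}$, the ReLU network $h$ is shared between items, and $\kappa=0$ means no interaction. We allow biases, which a constant input coordinate supplies in the notation of [1]. The user's *history* consists of $d$ i.i.d. interactions $Z_t=(j_t,\kappa_t)$ with law

$$p_x(j,\kappa)\propto G_{j,\kappa}(x),\qquad (j,\kappa)\in\mathcal Z=[n]\times[k].$$

**Assumption.** Theorem 1 applies to any family of positive distributions $(p_x)_{x\in\mathcal X}$ on $\mathcal Z$, with $\mathcal X$ and $\mathcal Z$ finite, such that

$$p_x(z)\le\Gamma\,p_{x'}(z)\qquad\text{for all }x,x',z.\tag{1}$$

For example, $\mathcal X$ can be the set of embeddings at a fixed precision. If each logit varies by at most $B$ between users, then (1) holds with $\Gamma=e^{4B}$. Item popularity may be arbitrarily skewed.

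**Encoders.** An encoder with *budget* $S$ reads the history $P$ times in the same order, for any $P\ge1$, and keeps at most $S/P$ bits of state. Each update is an arbitrary function of the state, the current interaction, the position and the pass. The answer is an arbitrary function of the final state, so it includes all later layers and the decoder. These functions may depend on the model and may be chosen at random, independently of the history. Weights and random bits are not charged to the budget.

**Loss function.** A task is a set of answers $\mathcal Y$ and a loss $\mathcal L:\mathcal X\times\mathcal Y\to[0,1]$. For instance, the loss may indicate that a total variation error or a rating error exceeds a threshold. The minimax risk is

$$\mathcal R(S,d)=\inf_{\text{encoders of budget }S}\ \max_{x\in\mathcal X}\ \mathbb E_x\,\mathcal L(x,\text{answer}).$$

**Remarks.**

- In Conv4Rec, the convolutions act on each item separately. For a history without repeated items, the first fully connected layer therefore computes a constant plus $\sum_tV(Z_t)\in\mathbb R^w$, where $w$ is its width. Scale $V$ so that $\|V\|_\infty\le1$, and let the rest of the network be $\Lambda$-Lipschitz from the sup norm to the prediction metric, with $\Lambda\ge1$. Rounding $V$ to multiples of $1/(\Lambda d^2)$ moves the prediction by at most $1/d$. The budget is then $O(w\log(\Lambda d))$.
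- A recurrent network with $w$ units of $b$ bits has budget $wb$. Fitting an embedding by $P$ full gradient steps at that precision has budget $O(Prb)$.

## IV. Risk Bounds for Encoders

### A. Spectra and niches

For a distribution $\pi$ on $\mathcal X$, which we regard as a population of users, put

$$\bar p=\sum_x\pi(x)p_x,\qquad f(x,z)=\frac{p_x(z)}{\bar p(z)}-1.$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $f$ as a kernel between $L^2(\pi)$ and $L^2(\bar p)$. Their squares are the principal inertias of correspondence analysis [26]. Define

$$\operatorname{Spec}_S(\pi)=\sum_{i\le S}\sigma_i^2,\qquad \operatorname{Niche}_\alpha(\pi)=\max_{a,b}\ \mathbb E_{\pi\otimes\bar p}\big[b(X)\,a(Z)\,f(X,Z)^2\big].$$

The maximum is over $b:\mathcal X\to[0,1]$ and $a:\mathcal Z\to[0,1]$ with $\mathbb E_\pi b\cdot\mathbb E_{\bar p}a\le\alpha$. Thus a niche is a soft group of users paired with a soft set of interactions, and the constraint bounds its area. Finally, set

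$$\mathcal J_{S,d}(\pi)=d\,\big[\operatorname{Spec}_S(\pi)+\operatorname{Niche}_{S/d}(\pi)\big],$$

$$\mathcal B(\pi)=\inf_{y}\mathbb E_\pi\mathcal L(X,y),\qquad \mathcal M(S,d)=\sup\{\mathcal B(\pi):\mathcal J_{S,d}(\pi)\le1\}.$$

The quantity $\mathcal B(\pi)$ is the loss of the best answer that is not personalized.

### B. Instance-wise bounds

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any finite model satisfying (1) and any loss in $[0,1]$. Let $S\ge1$ and $d\ge2$ be integers, let $0<\gamma\le1/2$, and put*

$$\ell\ge\log\frac{3\Gamma d|\mathcal X||\mathcal Z|}{\gamma},\qquad \lambda=\log\frac{\Gamma\ell}{\gamma},\qquad \Delta=\Big\lceil e^{C\lambda+C\sqrt{\lambda\log d}}\Big\rceil.$$

*(a) If $\mathcal J_{\Delta S,\Delta d}(\pi)\le1$, every encoder with budget $S$ and $d$ interactions has average loss at least $\mathcal B(\pi)-\gamma$ on users drawn from $\pi$. Hence*

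$$\mathcal R(S,d)\ge\mathcal M(\Delta S,\Delta d)-\gamma.$$

*(b) There is a one-pass encoder with at most $C\Gamma^3\ell^2S/\gamma$ bits, reading at most $C\Gamma^2\ell^3d/\gamma$ interactions, whose expected loss for every $x\in\mathcal X$ is at most*

$$\mathcal M(S,d)+\gamma.$$

**Interpretation.** Suppose that $\Gamma$, $1/\gamma$, $\log|\mathcal X|$ and $\log|\mathcal Z|$ are $d^{o(1)}$. Then every overhead in the theorem is $d^{o(1)}$. Up to such factors, a task is infeasible exactly when some population needs personalized answers but has both a weak leading spectrum and no strong niche. The encoder in (b) alternates between pooling the leading singular functions and temporarily storing interactions from a niche. No architecture does substantially better, on any such model or task.

**Corollary 2.** *In the setting of Theorem 1, any encoder with budget $S$ and $d$ interactions, whatever its number of passes, can be replaced by a one-pass encoder with $\Delta^{O(1)}S$ bits and $\Delta^{O(1)}d$ interactions. The worst-case expected loss increases by at most $2\gamma$.*

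*Proof.* Apply (b) at $(\Delta S,\Delta d)$ and then (a), noting that $\log\Delta=O(\ell)$. ∎

### C. Total variation guarantees

Call a decoder *Lipschitz* if $\|x\|\le1$, $\|W_j\|\le1$, and $h$ is $1$-Lipschitz from the Euclidean norm to the sup norm. Put

$$\varepsilon(S,d)=\max\Big\{d^{-1/2},\ \min\big\{S^{-1/2},\,(Sd)^{-1/(r+2)}\big\}\Big\}.$$

**Corollary 3.** *Fix $r\ge1$, $k\ge2$ and $A\ge r+3$, and consider Lipschitz decoders with $n\le d^A$. The following hold for large $d$ and all $S\ge1$, with constants depending only on $r,k,A$.*

*(a) For every such decoder, a one-pass encoder with $O(S\log^2d)$ bits and $O(d\log^3d)$ interactions estimates $p_x$ within $O(\varepsilon(S,d))$ in total variation, with probability at least $0.9$ for every $x$.*

*(b) There is such a decoder, with $K=1$, $n\ge d^3$ and $O(\log d)$ units in $h$, and a population with the following property. For every encoder with budget $S$ and at most $d$ interactions, with probability at least $0.9$, both errors below are at least $d^{-o(1)}\varepsilon(S,d)$:*

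- *the total variation error of the predicted distribution over items;*
- *the absolute error of the predicted mean ratings, averaged over items and divided by $u_k-u_1$.*

**Comparison with the bounds for Conv4Rec.** Training does not avoid (b) when users are numerous. Consider $m$ independent users and $e^D$ possible settings of the weights. By Hoeffding's inequality, with probability at least $1-e^{D-m/4}$, every setting of budget $S$ makes these errors on half of the training users. Since $n\ge d^3$, a history contains a repeated item only with probability $O(1/d)$.

With many users and $d$ interactions per user on average, Theorem 3 of [1] gives the rate $\widetilde O(d^{-1/4})$ under realizability. For $r\ge3$ and budget $d^{o(1)}$, the lower bound $d^{-1/(r+2)-o(1)}$ is larger. Thus data generated by a small decoder need not be learnable at that rate by the autoencoder. For $r\ge2$, the worst-case rate $d^{-1/2+o(1)}$ requires a budget of $d^{1-o(1)}$.

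### D. Pooling versus recurrence

An $S$-bit *pooling encoder* answers from $\sum_tV(Z_t)$, computed in an abelian group with at most $2^S$ elements. This includes the rounded Conv4Rec encoder of Section III. Such an encoder cannot reuse memory from one niche for the next.

**Proposition 4.** *For large $d$, there is a decoder with $r=O(\log d)$, $K=k=2$, $\Gamma=3$ and $|\mathcal X|,n\le2d^2$ such that:*

*(a) a one-pass encoder with $O(\log^2d)$ bits identifies every user from $d$ interactions, with probability at least $0.9$;*

*(b) every pooling encoder with at most $c\sqrt{d/\log d}$ bits identifies a uniformly random user with probability at most $1/4$, where $c>0$ is an absolute constant.*

**Conclusion.** For known finite models with bounded likelihood ratios, spectra and niches determine what an encoder can retain from an i.i.d. history, up to the overheads in Theorem 1. The embedding dimension alone does not determine the required width, and pooling can be far from optimal. We leave open whether $\Delta$ can be made polylogarithmic, what replaces $\mathcal J$ without (1), and whether the optimal encoder can be trained efficiently.

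## Appendix A. Notations and General Considerations

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Appendices A–C they are absolute. Inner products and norms of functions on $\mathcal X$ refer to $\pi$, and $f(z)$ is the function $f(\cdot,z)$. We write $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on $\mathcal F_{t-1}=\sigma(Z_1,\dots,Z_{t-1})$.

Let $\chi=\mathbb E_{\pi\otimes\bar p}f^2=\sum_i\sigma_i^2$. For $S'\ge S$,

$$\mathcal J_{S',d}\le\frac{S'}S\mathcal J_{S,d},\qquad \mathcal J_{S,d}\le\frac1\Delta\mathcal J_{\Delta S,\Delta d},\qquad \min(S,d)\,\chi\le\mathcal J_{S,d}.\tag{2}$$

The first inequality follows from the ordering of the $\sigma_i$ and from replacing $a$ by $aS/S'$. The second holds because $\operatorname{Spec}_S$ increases with $S$. For the third, take $b=1$ and $a=\min(1,S/d)$.

## Appendix B. Lower Bounds

Let $P_x$ be the law of the answer when the interactions follow $p_x$, and $P_0$ its law when they follow $\bar p$.

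**Proposition B.1.** *If $\mathcal J_{S,d}(\pi)\le1/\Delta$, then every encoder with budget $S$ satisfies $\mathbb E_\pi\operatorname{TV}(P_X,P_0)\le\gamma$.*

An answer drawn from $P_0$ independently of $X$ has expected loss at least $\mathcal B(\pi)$. Theorem 1(a) therefore follows from this proposition and (2).

We may assume that the encoder is deterministic and that $\pi$ has full support. Set

$$s=\lceil C_1S\ell^2\rceil,\qquad \nu=\Big\lceil\sqrt{(\log d)/\lambda}\Big\rceil,\qquad \rho=e^{-C_2(\lambda+\sqrt{\lambda\log d})}.$$

Here $C_1$ is a large constant, and $C_2\ge2$ is chosen last. No constant below depends on $C_2$. Note that $\rho\le\gamma^2\le1/4$ and $\rho^{\nu/2}\le1/d$. By (2), taking the constant in $\Delta$ large gives

$$\rho_0:=\mathcal J_{s,d}(\pi)\le\rho/(4\Gamma).$$

If $s>d$ or $\rho<\gamma^2/d$, then (2) gives $d\chi\le\gamma^2$. Pinsker's inequality for the whole history then proves the proposition. So assume $s\le d$ and $\rho\ge\gamma^2/d$. In particular, $\delta:=e^{-3\ell}\le\rho/(\Gamma d)^2$.

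### B.1. Removing the leading spectrum

Write $f=f^{\rm top}+f^\circ$, where $f^{\rm top}$ consists of the first $s$ singular components. Then $\mathbb E(f^{\rm top})^2\le\rho_0/d$, and $f^\circ$ has squared operator norm at most $\rho_0/(sd)$. For each $x$, both parts have mean zero under $\bar p$.

Let $f^{\rm cl}$ be $f^{\rm top}$ clipped to $[-1/(2\Gamma),1/(2\Gamma)]$, and put

$$\tilde f=f-f^{\rm cl}+\mathbb E_{\bar p}f^{\rm cl}.$$

Since $1/\Gamma\le1+f\le\Gamma$, the formula $\tilde p_x=\bar p\,(1+\tilde f(x,\cdot))$ defines a probability distribution. Bounding relative entropy by the chi-square divergence gives $\mathbb E_\pi\operatorname{KL}(\tilde p_X\|p_X)\le\Gamma\rho_0/d$. Replacing $p_x$ by $\tilde p_x$ therefore costs at most $\sqrt\rho$ in average total variation.

The remainder $f^*=\tilde f-f^\circ$ is the centered version of $f^{\rm top}-f^{\rm cl}$, and $|f^{\rm top}-f^{\rm cl}|\le2\Gamma(f^{\rm top})^2$.

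From now on write $f,p_x$ for $\tilde f,\tilde p_x$, keeping $\bar p$ unchanged. We have $f=f^\circ+f^*$, $\mathbb E_{\bar p}f=0$, and the following properties.

- **(H1)** $-1\le f\le\Gamma$, and $\|f^\circ(z)\|_2\le\Gamma$ for every $z$.
- **(H2)** $\mathbb E_{\bar p}\langle g,f^\circ(Z)\rangle^2\le\frac{\rho}{sd}\|g\|_2^2$ for every $g$, and $\mathbb E_{\bar p}\|f^*(Z)\|_1\le\rho/d$.
- **(H3)** Let $0\le b\le1$ and $\beta\ge\|b\|_1$, with $\beta>0$. If $v(z)$ is either $\langle b,f(z)^2\rangle$ or $\langle b,f^\circ(z)^2\rangle$, then $\mathbb E_{\bar p}\big[v\,\mathbf 1\{v>\rho\beta/s\}\big]\le\rho/d$.

For (H1), note that $f^\circ(z)$ is an orthogonal projection of the original $f(z)$. For (H3), both kernels are within squared $L^2$ distance $\rho_0/d$ of the original one. Their niche values at area $s/d$ are thus at most $4\rho_0/d\le\rho/d$. Let $E=\{v>\rho\beta/s\}$. If $\beta\bar p(E)\le s/d$, take $a=\mathbf 1_E$. Otherwise $a=\frac{s}{d\beta\bar p(E)}\mathbf 1_E$ is admissible and has value greater than $\rho/d$, a contradiction.

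### B.2. What a state retains about a sum

The next three lemmas hold for any law of $Z_1,\dots,Z_d$ with the following structure.

- There are states $V_t=F_t(V_{t-1},Z_t)$, with $V_0$ fixed, each taking at most $e^s$ values.
- The law of $Z_t$ given $\mathcal F_{t-1}$ depends only on $V_{t-1}$.
- There are indicators $\iota_t$, determined by $(V_{t-1},Z_t)$, with $\mathbb P_{t-1}(\iota_t=1,Z_t=z)\le2\bar p(z)$.

Put $a_t=\iota_tf(Z_t)$. In the first two lemmas, sums run over an interval $I$ of $T$ steps, and $V$ is the state at its end. The functions $b_t:\mathcal X\to[0,1]$ are determined by $V_{t-1}$ and always satisfy $\|b_t\|_1\le\beta$.

**Lemma B.2.** *Let $\psi_t=\iota_tb_tf^\circ(Z_t)$ and $v=\rho(\beta+T/d)/s$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le2\rho T/d$ such that, with probability at least $1-\delta$,*

$$\Big\|\sum_{t\in H}\psi_t\Big\|_2^2\le C\ell\,(|H|v+\Xi)\qquad\text{for all }H\subseteq I.$$

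*Proof.* Put $\Xi=\sum_t\|\psi_t\|_2^2\,\mathbf 1\{\|\psi_t\|_2^2>v\}$. Its expectation is bounded by (H3).

Let $m_t=\max(v,\|\psi_t\|_2^2)$ and $X_t=\psi_t\otimes\psi_t/m_t$. Then $0\preceq X_t\preceq\mathrm{Id}$, and (H2) gives $\sum_t\mathbb E_{t-1}X_t\preceq2\,\mathrm{Id}$. Apply Lemma E.3 to $X_t-\mathbb E_{t-1}X_t$, using $X_t^2\preceq X_t$. With probability at least $1-\delta$, we get $\sum_tX_t\preceq C\ell\,\mathrm{Id}$. For every unit vector $g$, Cauchy–Schwarz then gives

$$\Big\langle g,\sum_{H}\psi_t\Big\rangle^2\le\Big(\sum_Hm_t\Big)\sum_t\frac{\langle g,\psi_t\rangle^2}{m_t}\le C\ell\,(|H|v+\Xi).\qquad∎$$

**Lemma B.3.** *Let $W=\sum_tb_t(a_t-\mathbb E_{t-1}a_t)$ and $D=\mathbb E[W\mid V]$. For $\Theta=C\Gamma\ell^3$, there are nonnegative functions $A,G$ on $\mathcal X$, determined by $V$, such that*

$$|D|\le\sqrt\rho+A+G,\qquad A\le\Theta,\qquad \|A\|_1\le\Theta\sqrt\rho\,\beta,\qquad \mathbb E\|G\|_1\le\Theta\sqrt\rho\,T/d.$$

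*The first three inequalities hold for every value of $V$.*

*Proof.* **Claim 1:** for $\Theta_0=C\Gamma\ell^3$ with $C$ large, $\mathbb E\|(|D|-\Theta_0)_+\|_1\le C\ell\rho T/d$.

Let $g_V=\operatorname{sgn}(D)\mathbf 1\{|D|>\Theta_0\}$. It ranges over a deterministic family of at most $e^s$ functions. Fix a nonzero member $g$, and put $\mu=\|g\|_1=\|g\|_2^2$ and $y_t=\langle g,b_ta_t\rangle$.

Let $\varphi(y)=\min(sy^2/\mu,|y|)$. Since $\varphi(y+y')\le4sy^2/\mu+2|y'|$, (H2) gives

$$\mathbb E_{t-1}\varphi(y_t)\le12\rho/d.\tag{3}$$

By Lemma E.2 and a union bound, with probability at least $1-\delta$, every member satisfies

$$\langle g,W\rangle\le C\mu+12\rho T/d+\sum_t|y_t|\,\mathbf 1\{|y_t|>\mu/s\}.\tag{4}$$

We bound the last sum one scale at a time. Put $Y_t=y_t/\mu$ and $N_t=\langle|g|,(b_ta_t)^2\rangle/\mu$. Consider the $O(\ell)$ scales $\theta=2^i/s\le\Gamma$, $i\ge0$. At scale $\theta$, draw $n_\theta=\lceil C\Gamma\ell/\theta\rceil$ independent points from the distribution $|g|\pi/\mu$. Let $\hat Y_t$ and $\hat N_t$ be the averages of $gb_ta_t$ and $(b_ta_t)^2$ over these points. Define

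$$E_t=\{|\hat Y_t|\ge\theta/2\}\cup\{\hat N_t\ge\Gamma\theta\}.$$

For a fixed history, the probability of $E_t$ over the sampled points satisfies two bounds.

- If $|Y_t|\ge\theta$, it is at least $1/2$. When $N_t\ge2\Gamma\theta$, use Chernoff's bound for $\hat N_t$. Otherwise use Bernstein's inequality for $\hat Y_t$.
- If $|Y_t|<\theta/4$ and $N_t<\Gamma\theta/2$, the same inequalities bound it by $3e^{-cn_\theta\theta/\Gamma}\le1/d$.

The events $E_t$ depend on $g$ only through the sampled points and their signs, for which there are at most $(2|\mathcal X|)^{n_\theta}$ choices. By Lemma E.1, with probability at least $1-\delta$, all choices at all scales satisfy

$$\sum_t\mathbf 1_{E_t}\le2\sum_t\mathbb P_{t-1}(E_t)+C\Gamma\ell^2/\theta.$$

Averaging this inequality over the sampled points gives, for every $g$,

$$\#\{t:|Y_t|\ge\theta\}\le4\sum_t\mathbb P_{t-1}\big(|Y_t|\ge\theta/4\ \text{ or }\ N_t\ge\Gamma\theta/2\big)+C\Gamma\ell^2/\theta.$$

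Each probability on the right is at most $C\rho/(d\theta\mu)$. For the first event, use (3) and $\varphi(\theta\mu/4)\ge\theta\mu/16$. For the second, use (H3) with $b=|g|$ and $\beta=\mu$, noting that $\theta\mu/2>\rho\mu/s$.

Multiply by $2\theta\mu$, sum over the scales and insert the result into (4). With probability at least $1-2\delta$, every member satisfies

$$\langle g,W\rangle\le\Theta_0\|g\|_1+C\ell\rho T/d,$$

provided the constant in $\Theta_0$ is large enough. None of the constants above depends on that choice. Since

$$\mathbb E\|(|D|-\Theta_0)_+\|_1=\mathbb E\big[\langle g_V,W\rangle-\Theta_0\|g_V\|_1\big]$$

and $|W|\le2\Gamma T$, Claim 1 follows.

**Claim 2:** $\|(|D|-\sqrt\rho)_+\|_1\le C\ell\sqrt\rho\,\beta+\Upsilon$, where $\Upsilon\ge0$ and $\mathbb E\Upsilon\le C\ell\sqrt\rho\,T/d$.

Split $W=W^\circ+W^*$ and $D=D^\circ+D^*$ according to $f=f^\circ+f^*$. By (H2), $\mathbb E\|D^*\|_1\le4\rho T/d$.

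Now let $g_V=D^\circ/\|D^\circ\|_2$, or zero if $D^\circ=0$. For each of its at most $e^s$ values $g$, put $y_t=\langle g,\psi_t\rangle$, with $\psi_t$ and $v$ as in Lemma B.2. Then $\sum_t\mathbb E_{t-1}y_t^2\le2v$.

Take $\theta=\sqrt{v/s}$, so that $\sum_t\mathbb P_{t-1}(|y_t|>\theta)\le2s$. By Lemma E.1, with probability at least $1-\delta$, each $g$ has at most $Cs$ increments with $|y_t|>\theta$. Lemmas E.2 and B.2 then give, with probability at least $1-3\delta$,

$$\langle g_V,W^\circ\rangle\le C\sqrt{\ell\,(sv+\Xi)}.$$

We always have $\|W^\circ\|_2\le2\Gamma T$, and $\|D^\circ\|_2=\mathbb E[\langle g_V,W^\circ\rangle\mid V]$. Jensen's inequality yields $\|D^\circ\|_2^2\le C\ell\rho\beta+\Upsilon'$, with $\Upsilon'\ge0$ and $\mathbb E\Upsilon'\le C\ell\rho T/d$. Claim 2 follows from

$$(|D|-\sqrt\rho)_+\le(D^\circ)^2/\sqrt\rho+|D^*|.$$

To finish, take $\Theta$ to be a large constant multiple of $\Theta_0$, and let $A'=\min\{(|D|-\sqrt\rho)_+,\Theta_0\}$. Obtain $A$ by scaling $A'$ down, if necessary, to have $L^1$ norm $\Theta\sqrt\rho\,\beta$. Put $G=(|D|-\sqrt\rho)_+-A$. Then $\|G\|_1\le\|(|D|-\Theta_0)_+\|_1+\Upsilon$, and the two claims apply. ∎

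### B.3. From sums to likelihood ratios

**Lemma B.4.** *Let $\mathsf B=\sum_{t\le d}\mathbb E\|\mathbb E_{t-1}a_t\|_1$. Then*

$$\mathbb E\Big\|\Big(1-\mathbb E\Big[\prod_{t\le d}(1+a_t)\ \Big|\ V_d\Big]\Big)_+\Big\|_1\le(C\Gamma\ell^4)^{\nu+1}(\sqrt\rho+\mathsf B).$$

*Proof.* We construct a capped likelihood ratio. The cap has several layers, which grow in height and shrink in relative mass.

Let $J=\lfloor\log_2d\rfloor+1$ and $M=J\Theta$. We may assume $\eta:=4JM^\nu\sqrt\rho\le1$, since otherwise the claim is trivial. The binary expansion of $t$ partitions $(0,t]$ into a set $\mathcal D(t)$ of at most $J$ dyadic intervals.

We recursively define functions $L_t,c_t^0,\dots,c_t^\nu$ on $\mathcal X$, determined by $V_t$, such that

$$c_t^0=2,\qquad 0\le c_t^i\le2M^i,\qquad \|c_t^i\|_1\le2M^i\rho^{i/2},\qquad 0\le L_t\le c_t:=\sum_ic_t^i.\tag{5}$$

Start with $L_0=1$ and $c_0^i=0$ for $i\ge1$. Given the functions at time $t-1$, put

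$$b_t^i=\frac{L_{t-1}c_{t-1}^i}{2M^ic_{t-1}},\qquad\text{so that}\qquad L_{t-1}=\sum_i2M^ib_t^i.$$

For every dyadic interval $I$ ending at $t$, apply Lemma B.3 to $(b_u^i)_{u\in I}$ with $\beta=\rho^{i/2}$. Call the resulting functions $D_I^i,A_I^i,G_I^i$. For $i=\nu$, add $A_I^\nu$ to $G_I^\nu$ and set $A_I^\nu=0$. Since $\rho^{\nu/2}\le1/d$, this at most doubles the bound on $\mathbb E\|G_I^\nu\|_1$. Define

$$c_t^{i+1}=2M^i\sum_{I\in\mathcal D(t)}\mathbb E[A_I^i\mid V_t]\quad(i<\nu),$$

$$L_t'=\mathbb E[L_{t-1}(1+a_t)\mid V_t],\qquad L_t=\min(L_t',c_t).$$

Lemma B.3 shows that (5) persists. Let $R_t=\sum_{u\le t}(L_u'-L_u)$ be the mass removed by the cap.

Given $V_t$, the past and the future are independent. By induction, this Markov property gives

$$L_t\le\mathbb E\Big[\prod_{u\le t}(1+a_u)\ \Big|\ V_t\Big],\qquad L_t=1+\mathbb E\Big[\sum_{u\le t}L_{u-1}a_u-R_t\ \Big|\ V_t\Big].\tag{6}$$

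Define the increasing adapted process

$$U_t=4M^\nu\sum_{u\le t}|\mathbb E_{u-1}a_u|+\sum_i2M^i\sum_{\text{dyadic }I\subseteq(0,t]}G_I^i.$$

The dyadic intervals of each length are disjoint, so $\mathbb E\|U_d\|_1\le4M^\nu(\mathsf B+2M\sqrt\rho)$.

Center each $a_u$, and split the sum in (6) over the layers and over $\mathcal D(t)$. By the Markov property, each centered piece has conditional expectation $2M^i\,\mathbb E[D_I^i\mid V_t]$. Therefore

$$\Big|\mathbb E\Big[\sum_{u\le t}L_{u-1}a_u\ \Big|\ V_t\Big]\Big|\le\eta+(c_t-2)+\mathbb E[U_t\mid V_t].\tag{7}$$

Fix $x$. If mass is removed at time $t$, then $L_t=c_t$, and (6) and (7) imply

$$\mathbb E[R_t\mid V_t]\le\mathbb E[U_t\mid V_t].$$

Let $\tau$ be the *last* time at which mass is removed, with $\tau=0$ if there is none. For $t\ge1$, the event $\{\tau=t\}$ depends only on $V_t,\dots,V_d$. Using the Markov property once more,

$$\mathbb ER_d=\sum_{t\ge1}\mathbb E\big[\mathbf 1_{\tau=t}\,\mathbb E[R_t\mid V_t]\big]\le\sum_{t\ge1}\mathbb E\big[\mathbf 1_{\tau=t}\,U_t\big]\le\mathbb EU_d.$$

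Integrating over $x$ and using (5)–(7), we obtain

$$\mathbb E\|L_d-1\|_1\le\eta+4M^\nu\sqrt\rho+2\,\mathbb E\|U_d\|_1.$$

The first inequality in (6) completes the proof. ∎

### B.4. Proof of Proposition B.1

Let $\mathbf m=(m_1,\dots,m_P)$ list the states at the ends of the passes. It takes at most $2^S$ values and determines the answer. It suffices to bound the average over $x\sim\pi$ of

$$\sum_{\mathbf m}P_0(\mathbf m)\Big(1-\frac{P_x(\mathbf m)}{P_0(\mathbf m)}\Big)_+.\tag{8}$$

Values with $P_0(\mathbf m)<\rho2^{-S}$ contribute at most $\rho$. Fix any other value, so that $\log(1/P_0(\mathbf m))\le S+2\ell$.

**Conditioning on the transcript.** Run all passes in parallel, starting pass $i$ from $m_{i-1}$, where $m_0$ is the initial state. The joint state $Q_t$ takes at most $2^S$ values. The transcript equals $\mathbf m$ exactly when $Q_d=\mathbf m$.

Let $\mathbb P$ be the law of an i.i.d. history from $\bar p$ conditioned on this event. Under $\mathbb P$, the density of $Z_t$ given the past, relative to $\bar p$, is

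$$w_t(z)=\frac{P_0(Q_d=\mathbf m\mid Q_{t-1},Z_t=z)}{P_0(Q_d=\mathbf m\mid Q_{t-1})}.$$

The product $\prod_tw_t(Z_t)$ telescopes to $1/P_0(\mathbf m)$. Writing $\mathrm{KL}_t=\mathbb E_{\bar p}[w_t\log w_t]$, we get $\sum_t\mathbb E\,\mathrm{KL}_t\le S+2\ell$.

Put $\iota_t=\mathbf 1\{w_t(Z_t)\le2\}$, and call the steps in $H=\{t:\iota_t=0\}$ *heavy*. By Lemma E.4, the partial products of $w_t(Z_t)^{-1/2}(9/8)^{(1-\iota_t)/2}$ form a supermartingale. Hence

$$\mathbb E(9/8)^{|H|/2}\le P_0(\mathbf m)^{-1/2},$$

and $\mathbb P(|H|>s_0)\le\rho$ for $s_0=\lceil C(S+\ell)\rceil$.

Let $V_t$ consist of $Q_t$, the first $s_0$ heavy interactions seen so far, and a flag for overflow. For large $C_1$, we have $s_0\le s$ and $V_t$ takes at most $e^s$ values. We are thus in the setting of Section B.2.

With $\Pi=\prod_{t\in H}(1+f(Z_t))$,

$$\frac{P_x(\mathbf m)}{P_0(\mathbf m)}=\mathbb E\Big[\Pi(x)\prod_t(1+a_t(x))\Big].$$

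Without overflow, $\Pi$ is determined by $V_d$. Since $1-yy'\le(1-y)_++(1-y')_+$ for $y,y'\ge0$, the positive part in (8) is at most

$$\rho+\mathbb E\big[(1-\Pi)_+\mathbf 1_{|H|\le s_0}\big]+\mathbb E\Big(1-\mathbb E\Big[\prod_t(1+a_t)\ \Big|\ V_d\Big]\Big)_+.\tag{9}$$

**The last term.** We have $\mathbb E_{t-1}a_t=\mathbb E_{\bar p}[(w_t\mathbf 1_{w_t\le2}-1)f]$. By (H2) and Lemma E.4,

$$\mathsf B\le\sum_t\Big(2\sqrt{\frac\rho{sd}}\ \mathbb E\sqrt{\mathrm{KL}_t}+\frac\rho d\Big)\le3\sqrt\rho.$$

Lemma B.4 now bounds the average of this term over $x$.

**The middle term.** We claim that

$$(1-\Pi)_+\le\Big|\sum_Hf(Z_t)\Big|+4\sum_Hf(Z_t)^2.$$

If the sum of squares exceeds $1/4$, this is trivial. Otherwise, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

Take $L^1(\pi)$ norms, truncate at $1$, and maximize over all sets $H$ of size at most $s$. The result does not depend on $\mathbf m$, so averaging over $\mathbf m$ returns us to i.i.d. draws from $\bar p$. Under that law:

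- (H3) with $b=1$ gives $\mathbb E\max_H\sum_H\|f(Z_t)\|_2^2\le2\rho$;
- (H2) gives $\mathbb E\sum_t\|f^*(Z_t)\|_1\le\rho$;
- Lemma B.2 with $b_t=\iota_t=1$ gives $\max_H\|\sum_Hf^\circ(Z_t)\|_2^2\le C\ell(\rho+\Xi)$, except with probability $\delta$.

The middle term therefore contributes at most $C\sqrt{\ell\rho}$.

Including the cost from Section B.1, the average total variation is at most

$$(C\Gamma\ell^4)^{\nu+1}\sqrt\rho\le e^{C(\lambda+\sqrt{\lambda\log d})}\sqrt\rho.$$

This is at most $\gamma$ when $C_2$ is large. ∎

## Appendix C. Upper Bounds

Here $f$ and $p_x$ have their original meanings.

**Lemma C.1.** *Fix a constant $C_0$. If $\mathcal J_{S,d}(\pi)>1$, there are a pseudometric $\operatorname{dist}$ on $\mathcal X$, a radius $R>0$ and a number $q\in[c/(\Gamma^2\ell d),1]$ such that:*

*(i) independent $X,X'\sim\pi$ satisfy $\mathbb P(\operatorname{dist}(X,X')>6R)\ge q$;*

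*(ii) a one-pass routine with $C\Gamma^3\ell^2S$ bits and at most $C\Gamma^2\ell^2dq$ interactions returns $\hat x$ with $\operatorname{dist}(\hat x,x)\le R$, with probability at least $1-e^{-C_0\ell}$ for every $x\in\mathcal X$.*

*Only the constant $C$ depends on $C_0$.*

*Proof.* One of the following two cases holds.

*Spectral case:* $\operatorname{Spec}_S(\pi)\ge1/(2d)$. Let $\phi(z)$ list the leading $S'\le\min(S,|\mathcal Z|)$ singular functions, orthonormal in $L^2(\bar p)$, that account for $\operatorname{Spec}_S$. Put $\mu_x=\mathbb E_{p_x}\phi$ and $b=1$.

*Niche case:* $\operatorname{Niche}_{S/d}(\pi)\ge1/(2d)$, attained at $(a,b)$. Put $\mu_x=p_x/\bar p$, viewed in $L^2(a\bar p)$.

In both cases let $\operatorname{dist}(x,x')=\|\mu_x-\mu_{x'}\|$, $\xi=\operatorname{dist}(X,X')^2$ and $\beta=\mathbb E_\pi b$. Then $\xi\le\Gamma^2$. By Jensen's inequality,

$$\mathbb E[b(X)\xi]\ge\mathbb E\big[b(X)\|\mu_X-\mathbb E\mu_{X'}\|^2\big]\ge\frac1{2d}.$$

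Values $\xi<1/(4d\beta)$ contribute at most $1/(4d)$ to the left side. The other values occupy $O(\ell)$ dyadic ranges. Hence some $\zeta\in[1/(4d\beta),\Gamma^2]$ satisfies

$$q:=\mathbb P(\xi\ge\zeta)\ge\frac{c}{\zeta\ell d}.$$

Taking $R=\sqrt\zeta/7$ proves (i).

The routine reads $O(\ell)$ blocks of $T=\lceil C\Gamma^2/\zeta\rceil$ interactions, which is within the stated limit. From each block it keeps enough to estimate $\langle g,\mu_x\rangle$ within $R/2$, with probability at least $3/4$, for any fixed unit vector $g$.

In the spectral case, keep the sum of $\phi(Z_t)$. The variable $\langle g,\phi(Z)\rangle$ has the required mean and second moment at most $\Gamma$, so Chebyshev's inequality applies. To use finite precision, discard vectors with $\|\phi\|^2>10\Gamma S'T$. This affects a block with probability at most $1/10$. Round the remaining vectors with Euclidean error at most $R/4$. Each coordinate of the sum needs $O(\ell)$ bits, for a total of $O(\ell^2S)$.

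In the niche case, keep each interaction $z$, with its block number, with probability $a(z)$. The variable $g(Z)\mathbf 1\{Z\text{ kept}\}$ again has the required mean and second moment at most $\Gamma$. The expected number kept is at most

$$C\ell T\,\Gamma\,\mathbb E_{\bar p}a\le C\Gamma^3\ell\,d\beta\,\mathbb E_{\bar p}a\le C\Gamma^3\ell S.$$

By Chernoff's bound, a buffer larger by a constant factor overflows with probability at most $e^{-C_0\ell}/2$. Each entry needs $O(\ell)$ bits.

For each of the at most $|\mathcal X|^2$ unit directions $g$ between two distinct vectors $\mu_{x'},\mu_{x''}$, take the median of the block estimates. With probability at least $1-e^{-C_0\ell}/2$, all medians are accurate to $R/2$. Return any $\hat x$ for which every $\langle g,\mu_{\hat x}\rangle$ is within $R/2$ of its median. The true $x$ qualifies, and the direction from $\mu_x$ to $\mu_{\hat x}$ shows that $\operatorname{dist}(\hat x,x)\le R$. ∎

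*Proof of Theorem 1(b).* Give each element of $\mathcal X$ weight $1$. Let $\eta=\gamma/4$ and $N=\lceil\ell/\eta^2\rceil$. In each round, let $\pi$ be the normalized weights. All choices below follow fixed rules.

**Answer rounds.** If $\mathcal J_{S,d}(\pi)\le1$, choose $y$ with $\mathbb E_\pi\mathcal L(X,y)\le\mathcal M(S,d)+\eta$. Multiply the weight of each $x'$ by $e^{-\eta(1-\mathcal L(x',y))}$. No interactions are read.

**Probe rounds.** Otherwise, run Lemma C.1 on fresh interactions to obtain $\hat x$.

- If the ball of radius $R$ around $\hat x$ has mass at most $1/2$, set the weights outside it to zero. Record $\hat x$ and the round number.
- If not, let $x^*$ be the first point whose ball of radius $R$ has mass greater than $1/2$. Set the weights outside the ball of radius $3R$ around $x^*$ to zero. Record nothing.

Stop after $N$ answer rounds, and output one of the $N$ answers uniformly at random.

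**Resources.** A successful probe never removes the true $x$. In the second case, this is because two balls of mass greater than $1/2$ intersect. The retained ball has diameter at most $6R$, so by (i) it omits mass at least $q/2$.

The total weight starts at $|\mathcal X|$. While probes succeed, it remains at least $e^{-\eta N}$. Consequently,

$$\sum_{\text{probes}}q\le2(\log|\mathcal X|+\eta N)\le C\ell/\gamma.$$

This bounds the number of interactions by $C\Gamma^2\ell^3d/\gamma$. It also bounds the number of rounds by $e^{O(\ell)}$, independently of $C_0$. For large $C_0$, some probe fails with probability at most $\eta$. The encoder aborts if it exceeds its resource limits or all weights vanish, which can happen only after a failure.

Each record halves the total weight, so there are $O(\ell/\gamma)$ records of $O(\ell)$ bits each. The records and the round number determine the weights and all previous answers. These need not be stored, and the memory bound follows.

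**Risk.** Write $\mathcal M=\mathcal M(S,d)$. Since $e^{-y}\le1-y+y^2$ for $y\ge0$, an answer round multiplies the total weight by at most $e^{-\eta(1-\mathcal M)+2\eta^2}$. Comparing the final weight of $x$ with the total gives

$$\frac1N\sum_{i\le N}\mathcal L(x,y_i)\le\mathcal M+2\eta+\frac{\log|\mathcal X|}{\eta N}\le\mathcal M+3\eta.$$

Adding the failure probability completes the proof. ∎

## Appendix D. Consequences for Convolutional Decoders

### D.1. Proof of Corollary 3

For a Lipschitz decoder, $|\log p_x(z)-\log p_{x'}(z)|\le4\|x-x'\|$. Thus $\Gamma\le e^8$, and $f(x,z)$ is $C$-Lipschitz in $x$. Write $\varepsilon=\varepsilon(S,d)$ and take $\gamma=1/100$.

(a) Let $\mathcal X$ be a $d^{-3}$-net of the unit ball, so that $\ell=O(\log d)$. Moving a user to the net changes the law of the entire history by $o(1)$ in total variation.

Suppose $\mathcal J_{S,d}(\pi)\le1$. By (2), $\chi\le1/\min(S,d)$. Rounding $x$ to a net of radius $\tau\le1$ approximates $f$ uniformly within $C\tau$ by a kernel of rank at most $(3/\tau)^r$. Since $\operatorname{Spec}_S\le1/d$,

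$$\chi\le\frac1d+\frac{(3/\tau)^r}{Sd}+C\tau^2.$$

With $\tau=(Sd)^{-1/(r+2)}$, the two bounds give $\chi\le C\varepsilon^2$.

The answer $\bar p$ has mean total variation error at most $\sqrt\chi$. For the loss $\mathbf 1\{\operatorname{TV}(y,p_x)>C\varepsilon\}$ with $C$ large, Markov's inequality gives $\mathcal M(S,d)\le1/100$. Apply Theorem 1(b).

(b) Compute $\Delta=d^{o(1)}$ using the bounds $|\mathcal X|\le d^r$ and $n\le d^{r+3}$. Choose a prime $q$ between $2\Delta/\varepsilon$ and $4\Delta/\varepsilon$. For large $d$, we have $q\le d$. Put $\tau=1/(rq)$.

Users are uniform over $\xi\in\{0,\dots,q-1\}^r$. Items are indexed by $(v,v_0)\in\{0,\dots,q-1\}^{r+1}$, and each is copied equally often so that $d^3\le n\le d^{r+3}$. Set

$$x=\frac{\xi}{q\sqrt r},\qquad W_j=\frac{v^\top}{q\sqrt r},\qquad w_j=\frac{v_0}{rq^2}.$$

The input of $h$ is $t=y/(rq^2)\in[0,1]$, where $y=\langle\xi,v\rangle+v_0$. Let $h_0\ge0$ be constant, let $h_1=\dots=h_{k-1}=0$, and let $h_k(t)$ be the distance from $t$ to $\tau\mathbb Z$ on this interval.

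The fold $t\mapsto|t-2^{i-1}\tau|$ maps $[0,2^i\tau]$ to $[0,2^{i-1}\tau]$ and preserves that distance for $i\ge1$. On $[0,\tau]$, the distance is $\tau/2-|t-\tau/2|$. So $h$ is realized by a $1$-Lipschitz network with $O(\log d)$ ReLU units.

The logits depend only on $y\bmod q$. For a uniformly random item, these residues are uniform and pairwise independent across users. In particular, the normalizer of $p_x$ is the same for every user.

Write $G_\kappa(y)$ for the decoder's output and $\bar G_\kappa$ for its mean over residues. If $v=0$, then $f=0$. If $v\ne0$, then $\bar p(j,\kappa)\propto\bar G_\kappa$ and $f=G_\kappa(y)/\bar G_\kappa-1$. Thus $f$ is a restriction of a kernel with $q^r$ orthogonal rows, whose entries are bounded by $e^{\tau/2}-1\le1/q$. Hence $\sigma_1^2\le q^{-r-2}$, and

$$\mathcal J_{\Delta S,\Delta d}\le\min\Big\{\frac{2\Delta d}{q^2},\ \frac{\Delta^2Sd}{q^{r+2}}+\frac{\Delta S}{q^2}\Big\}\le1.$$

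For the last inequality, use the first term if $\varepsilon=d^{-1/2}$ and the second otherwise.

By pairwise independence, the values of $h_k$ for two distinct users differ by at least $c\tau$ on average over items. The logarithm of the interaction probability has derivative at least $1/(k(k+2))$ with respect to $h_k$. The mean rating has derivative at least $c(u_k-u_1)$. Distinct users are therefore $c/q$ apart in both error measures.

Let the loss be zero if either error is below $c/(2q)$, and one otherwise. Each answer has zero loss for at most two users, so $\mathcal B(\pi)\ge1-2/q$. Theorem 1(a) proves the claim. Shorter histories are covered because an encoder may ignore the end of its input. ∎

### D.2. Proof of Proposition 4

Let $M=\lfloor\sqrt{d/(C\log d)}\rfloor$, with $C$ large, and $\nu=\lceil\log_2d\rceil$. A user $x=(i,\xi)$ and an item $(i',v)$ both lie in $[M]\times\{0,1\}^\nu$. We call the first coordinate the genre. Label the ratings by $\kappa=\pm1$, let $p_\circ$ be uniform on $\mathcal Z$, and set

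$$g_x(i',v,\kappa)=\mathbf 1\{i=i'\}\,\kappa\,(-1)^{\langle\xi,v\rangle},\qquad p_x=p_\circ\,(1+g_x/2).$$

To realize this model, encode genres as sign vectors of length $O(\log d)$. One channel computes the inner product of the two genre codes, and another computes $\langle\xi,v\rangle$. A ReLU network interpolates the required logits on the $O(\log^2d)$ possible pairs.

(a) Assign each genre $i$ a window of $\lfloor d/M\rfloor$ interactions. In that window, store the first $\lceil(C/4)\log d\rceil$ interactions of genre $i$. For every $\xi$, compute their average of $\kappa(-1)^{\langle\xi,v\rangle}$. Its expectation is $1/2$ if $(i,\xi)$ is the user and $0$ otherwise. Remember a pair whose average exceeds $1/4$, and clear the buffer. Chernoff's and Hoeffding's inequalities, with a union bound over at most $2d^2$ pairs, prove the claim.

(b) Fix the encoder's randomness. Write $p_x$ as an equal mixture of $p_\circ$ and $p_\circ(1+g_x)$, and condition on the mixture labels. Except with probability $e^{-d/8}$, at least $n_0=\lfloor d/4\rfloor$ interactions come from $p_\circ$.

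Replace the interactions from the other component by draws from $p_\circ$, one at a time. Adding independent terms cannot increase total variation. Each replacement therefore changes the law of the pooled sum by at most

$$\tfrac12\,\mathbb E\big|\mathbb E[g_x(Z_0)\mid Y]\big|,\qquad Y=\sum_{t=0}^{n_0}V(Z_t),$$

where $Z_0,\dots,Z_{n_0}$ are i.i.d. from $p_\circ$. By independence and symmetry, the mutual information between $Z_0$ and $Y$ is at most $S/(n_0+1)\le4S/d$.

Let $w$ be the density of $Z_0$ given $Y$, and $\mathrm{KL}$ its relative entropy to $p_\circ$. Then

$$\mathbb E[g_x(Z_0)\mid Y]=\mathbb E_{p_\circ}\big[g_x(w\mathbf 1_{w\le2}-1)\big]+\mathbb E_{p_\circ}\big[g_xw\mathbf 1_{w>2}\big].$$

The $g_x$ are orthogonal with norm at most $1$, and the average of $|g_x(z)|$ over users is $1/M$. By Bessel's inequality and Lemma E.4, the average absolute value over users is at most $2\sqrt{\mathrm{KL}/|\mathcal X|}+6\,\mathrm{KL}/M$.

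Since $|\mathcal X|\ge Md$, summing over replacements bounds the identification probability by

$$\frac1{|\mathcal X|}+e^{-d/8}+2\sqrt{\frac SM}+\frac{12S}M.$$

This is at most $1/4$ when $S\le cM$ and $d$ is large. ∎

## Appendix E. Classic Lemmas

**Lemma E.1.** *For adapted events $E_t$, with probability at least $1-e^{-u}$, we have $\sum_t\mathbf 1_{E_t}\le2\sum_t\mathbb P_{t-1}(E_t)+u$.*

*Proof.* Use $\mathbb E_{t-1}\exp(\mathbf 1_{E_t})\le\exp(2\mathbb P_{t-1}(E_t))$ and Markov's inequality. ∎

**Lemma E.2.** *For adapted integrable $y_t$ and $\theta>0$, with probability at least $1-e^{-u}$,*

$$\sum_t(y_t-\mathbb E_{t-1}y_t)\le\theta u+\sum_t\mathbb E_{t-1}\min(y_t^2/\theta,|y_t|)+\sum_ty_t\mathbf 1\{|y_t|>\theta\}.$$

*Proof.* Let $y_t'=y_t\mathbf 1\{|y_t|\le\theta\}/\theta$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_t(y_t'-\mathbb E_{t-1}y_t'-\mathbb E_{t-1}y_t'^2)$ is a supermartingale. Apply Markov's inequality and add back the truncated terms. ∎

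**Lemma E.3** (matrix Freedman inequality [25]). *Let $Y_t$ be self-adjoint martingale differences in dimension $Q$, with $\|Y_t\|\le1$ and $\sum_t\mathbb E_{t-1}Y_t^2\preceq v\,\mathrm{Id}$ almost surely. Then*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tY_t\Big)\ge u\Big)\le Q\exp\Big(-\frac{u^2/2}{v+u/3}\Big).$$

**Lemma E.4.** *Let $w$ be a probability density relative to $p$, and $\mathrm{KL}=\mathbb E_p[w\log w]$. Then*

$$\mathbb E_p(w\mathbf 1_{w\le2}-1)^2\le4\,\mathrm{KL},\qquad \mathbb E_p[w\mathbf 1_{w>2}]\le6\,\mathrm{KL},\qquad \mathbb E_p\big[\sqrt w\,(9/8)^{\mathbf 1\{w>2\}/2}\big]\le1.$$

*Proof.* The function $w\log w-w+1$ is at least $(w-1)^2/4$ on $[0,2]$ and at least $w/6$ on $[2,\infty)$. This gives the first two bounds. The last integrand is at most $(1+w)/2$. ∎

## References

[1] A. Ledent, P. Kasalický, R. Alves and H. W. Lauw. Conv4Rec: A 1-by-1 convolutional autoencoder for user profiling through joint analysis of implicit and explicit feedbacks. arXiv:2509.07499, 2025.

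[2] S. Sedhain, A. K. Menon, S. Sanner and L. Xie. AutoRec: Autoencoders meet collaborative filtering. WWW, 2015.

[3] D. Liang, R. G. Krishnan, M. D. Hoffman and T. Jebara. Variational autoencoders for collaborative filtering. WWW, 2018.

[4] B. Hidasi, A. Karatzoglou, L. Baltrunas and D. Tikk. Session-based recommendations with recurrent neural networks. ICLR, 2016.

[5] G. Zhou et al. Deep interest network for click-through rate prediction. KDD, 2018.

[6] C. Cremer, X. Li and D. Duvenaud. Inference suboptimality in variational autoencoders. ICML, 2018.

[7] E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. ICML, 2019.

[8] A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[9] R. Young. Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798.

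[10] Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119.

[11] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[12] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. COLT, 2016.

[13] R. Raz. A time-space lower bound for a large class of learning problems. FOCS, 2017.

[14] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.

[15] S. Garg, P. K. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM, 2021.

[16] X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.

[17] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[18] Parity learning beyond constant passes. arXiv:2612.46031.

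[19] Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

[20] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.

[21] A. Gonen, S. Lovett and M. Moshkovitz. Towards a combinatorial characterization of bounded-memory learning. NeurIPS, 2020.

[22] V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.

[23] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Communications on Pure and Applied Mathematics, 2008.

[24] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

[25] J. A. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.

[26] M. J. Greenacre. *Theory and Applications of Correspondence Analysis.* Academic Press, 1984.
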